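# Spike-and-Slab Posterior Sampling Below the Recovery Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known polynomial-time samplers for the spike-and-slab posterior that work at every noise level need the number of measurements $n$ to exceed the expected sparsity $k$, so that sparse recovery is possible. We show that sampling does not require recovery. For any design with balanced leverage scores, however collinear its columns, the standard Gibbs sampler with annealing succeeds at every noise level when $n\le ck/\log d$. The guarantee extends to a few strong effects on top of such an unrecoverable background.

For Gaussian designs in dimension $d\ge k^C$, we locate a computational threshold at $n=k$. Sampling takes polynomial time at every noise level for $n\le(1-\epsilon)k$, and meets a low-degree barrier for $(1+\epsilon)k\le n\le ck\log d$.

Our analysis of the Gibbs sampler rests on an average-case trickle-down theorem for Bayesian models on the hypercube. It shows that a two-site spectral condition need only be checked at the ground truth.

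## 1 Introduction

In Bayesian sparse linear regression, one observes a matrix $X\in\mathbb R^{n\times d}$ with columns $x_1,\dots,x_d$, together with

$$y=X\theta^\star+\xi,\qquad \xi\sim\mathcal N(0,\sigma^2I_n),\qquad \theta^\star\sim\pi:=\bigotimes_{i\in[d]}\big((1-q_i)\delta_0+q_i\,\mathcal N(0,1)\big).\tag{1}$$

The task is to draw from the posterior $\pi(\cdot\mid X,y)$, a mixture of $2^d$ Gaussians. We write $k=\sum_iq_i$.

Kumar, Sarkar, Tian and Zhu [KSTZ25] gave the first polynomial-time sampler for every $\sigma$ with $n\ll d$. It starts from a sparse recovery estimate and uses about $k^3$ measurements. This was lowered to about $k^{1.5}$ in [KSTZ26], and to $k$ times polylogarithmic factors by Lee, Xu and Chi [LXC26]. The last bound essentially reaches $n\approx k$, which [KSTZ25] regards as the natural limit.

That limit comes from estimation. The posterior is defined for every $n$, and describing uncertainty is most useful when the data do not determine the signal. In genetics, for example, such priors are applied to strongly correlated designs in which the number of small effects can exceed the sample size [ZCS13]. We therefore ask:

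> *Can the spike-and-slab posterior be sampled in polynomial time, at every noise level, when there are too few measurements to recover the signal?*

### 1.1 Our results

**General designs.** We answer this affirmatively, without a restricted isometry property (RIP) or randomness in $X$. The *error* of a sampler is its expected total variation distance from the posterior under (1).

**Theorem 1** (informal; see Theorem 5). *Let $X$ and $\sigma>0$ be such that*

$$x_i^\top\Big(\sigma^2I+\sum_jq_jx_jx_j^\top\Big)^{-1}x_i\le\frac{c}{\log(2nd/\delta)}\quad\text{for all }i.$$

*Then the annealed Gibbs sampler has error at most $\delta$ after $n^2d\,\mathrm{polylog}(nd/\delta)$ updates.*

For uniform $q$ and leverage scores $O(n/d)$, this holds for all $\sigma$ once $n\le ck/\log(d/\delta)$. An example is the $n$ lowest frequencies of the discrete cosine transform, whose neighboring columns are almost identical. Theorem 5 also permits a second group of arbitrarily long columns that satisfy RIP.

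**The threshold for Gaussian designs.** The measurement threshold for sampling at every noise level was asked for in [KSTZ26]. Our next result indicates that there are two thresholds, with a hard window between them.

**Theorem 2** (informal; see Theorems 6 and 7). *Let $X$ be i.i.d. Gaussian, $q_i=k/d$ and $d\ge k^C$. Fix $\epsilon>0$ and let $k\to\infty$.*

1. *If $n\le(1-\epsilon)k$, there is a polynomial-time sampler with error $o(1)$ for every $\sigma>0$.*
2. *If $(1+\epsilon)k\le n\le ck\log d$, such a sampler would solve a testing problem on which all polynomials of degree $2n$ fail.*

Together with [LXC26], this gives an easy–hard–easy picture as $n$ grows. The second part is evidence of hardness in the usual low-degree sense, rather than a lower bound against all algorithms. We do not determine the sharp constant when $d<k^C$.

**Average-case trickle-down.** Trickle-down theorems deduce rapid mixing from a spectral condition on two-site interactions at *every* configuration. This worst-case requirement is the bottleneck in [KSTZ26], which asks for an average-case version. We prove one.

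**Theorem 3** (informal; see Theorem 4). *Draw $S^\star\in\{0,1\}^d$ from a product prior and reveal data about it in small steps. Suppose that at each step, with high enough probability, the posterior's two-site interactions are spectrally small at the single point $S^\star$. Then annealed Gibbs sampling draws from the final posterior in polynomial time.*

Nothing is assumed about other configurations, or about the geometry of the set on which the condition holds.

### 1.2 Overview of approach

**The signal supplies its own noise.** Given the support $S$, the vector $y$ is Gaussian with covariance $\sigma^2I+X_SX_S^\top$. When $n\ll k$, this matrix is close to its mean for typical $S$, even as $\sigma\to0$. Pairs of coordinates then interact weakly. This fails at supports whose columns nearly miss a direction, so worst-case arguments do not apply.

**Following one connected set.** A local condition that holds with high probability shows only that the chain settles quickly, possibly into one of several modes. To exclude multiple modes, we follow a well-connected set of configurations as the data arrive. Each step worsens its isoperimetric constant by a constant factor and forces us to prune a little mass. The local condition then resets the constant. Posteriors form a martingale, so the expected mass of the pruned configurations never grows afterwards. The losses therefore add instead of compounding.

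**Choosing columns in the right order.** To reach $(1-\epsilon)k$, we select active columns one at a time. This works if no step reveals more than $O(\log k)$ nats about the selected column. We place large coefficients first, while the remaining signal hides them. We also leave a small Gaussian part of most coefficients undetermined. More than $n$ such parts span $\mathbb R^n$, and they hide the last columns.

### 1.3 Related work

**Spike-and-slab samplers.** The all-noise guarantees of [KSTZ25, KSTZ26, LXC26] require $n\gg k$. The chain of [YWJ16] is analyzed under signal strength conditions, and [MW24] takes $n$ proportional to $d$. We know of no earlier guarantee for all $\sigma$ with $n<k$. A hard phase for *estimation* beginning at $n=k$ was predicted in [KMSSZ12]. Our low-degree calculation follows the method of [BEH+22].

**Mixing.** Trickle-down originates with Oppenheim [Opp18]. Lemma 3 uses the discrete Bochner method [BCDP06], Lemma 1 is a form of expander pruning [SW19], and Lemma 2 borrows from Ledoux's semigroup proof of Buser's inequality [Led94]. Annealing under weak Poincaré inequalities was developed in [HMRW25], and annealing by adding noise to $y$ appears in [XGP25]. The new step is the martingale induction in Proposition 1. The selection rule in Section 5 is a sequential version of the likelihood encoder [SCP16].

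## 2 Preliminaries

### 2.1 Notation

The letters $C,c$ denote sufficiently large and sufficiently small absolute constants. We identify subsets of $[d]$ with $\{0,1\}^d$. The matrix $X_U$ contains the columns in $U$, $\|\cdot\|$ is the Euclidean or operator norm, and $\circ$ is the entrywise product. We count exact real arithmetic operations.

### 2.2 The sampling problem

**Model 1.** The data follow (1), with known $q\in(0,1)^d$ and $\sigma>0$, and $X$ has no zero columns. Unequal slab variances can be absorbed into the column lengths.

Let $S^\star=\mathrm{supp}(\theta^\star)$ and $\Sigma_S=\sigma^2I+X_SX_S^\top$. The posterior of $S^\star$ is

$$\mu(S)\propto\Big(\prod_{i\in S}\frac{q_i}{1-q_i}\Big)\det(\Sigma_S)^{-1/2}\exp\Big(-\tfrac12y^\top\Sigma_S^{-1}y\Big).\tag{2}$$

Given $S^\star$ and the data, $\theta^\star$ is an explicit Gaussian, so it suffices to sample from (2). For any family $A$ of supports determined by the data,

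$$\mathbb E\,\mu(A)=\mathbb P(S^\star\in A).\tag{3}$$

### 2.3 The Gibbs sampler

Let $\mu$ have full support on $\{0,1\}^d$. Write $p_i(S)$ for the conditional probability of $i\in S$ given the other coordinates, and set

$$v_i=p_i(1-p_i),\qquad \partial_if(S)=f(S\cup i)-f(S\setminus i),\qquad Q_if=(1_{i\in S}-p_i)\,\partial_if.$$

Each $Q_i$ is an orthogonal projection in $L^2(\mu)$. The Gibbs sampler resamples each coordinate at rate one, and its semigroup is $P_t=\exp(-t\sum_iQ_i)$. Define

$$\mathcal E(f)=\sum_i\mathbb E_\mu[v_i(\partial_if)^2],\qquad \mathcal D(f)=\sum_i\mathbb E_\mu[v_i|\partial_if|]=\sum_{\{S,S'\}}\frac{\mu(S)\mu(S')}{\mu(S)+\mu(S')}|f(S)-f(S')|,$$

where the last sum is over hypercube edges. These agree on indicators, and $\mathcal D(f)^2\le d\,\mathcal E(f)$. We also use

$$\alpha_T(\mu)=\sup_{0\le f\le1}\mathcal D(P_Tf),\qquad \zeta(\mu,\nu)=(\mu+\nu)\big\{S:\mu(S)/\nu(S)\notin[\tfrac12,2]\big\}.$$

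Thus $\alpha_T$ measures how much the chain remembers which of two neighbors it started from. Note that $\zeta(\mu,\nu)\le6D_{\rm TV}(\mu,\nu)$.

*Annealing along $\mu_0,\dots,\mu_N$ for time $T$* means drawing from $\mu_0$ and then running the Gibbs samplers of $\mu_1,\dots,\mu_N$ in turn, each for time $T$. We denote the output law by $\nu_N$.

### 2.4 Probabilistic tools

**Fact 1** (matrix Bernstein [Tro12]). *Let $Z_i$ be independent centered symmetric $n\times n$ matrices with $\|Z_i\|\le\ell$ and $\|\sum_i\mathbb EZ_i^2\|\le\ell$. If $\ell\Lambda\le1$, then $\|\sum_iZ_i\|\le3\sqrt{\ell\Lambda}$ except with probability $2ne^{-\Lambda}$.*

**Fact 2** ([CDP15, Theorem 1]). *If $s\sim\mathcal N(0,K)$ and $K\preceq r\,\mathrm{diag}(K_{ii})$, then $\mathbb E\prod_if_i(s_i)\le\prod_i(\mathbb Ef_i(s_i)^r)^{1/r}$ for nonnegative $f_i$.*

**Fact 3** ([DS01]). *For $m\ge n$, the singular values of an $n\times m$ standard Gaussian matrix lie within $\sqrt n+t$ of $\sqrt m$, except with probability $2e^{-t^2/2}$.*

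## 3 An average-case trickle-down theorem

Section 3.1 gives two isoperimetric lemmas, which Section 3.2 uses to analyze annealing. Section 3.3 bounds $\alpha_T$ through a two-site condition.

### 3.1 Pruning and resetting

Call $A\subseteq\{0,1\}^d$ *$(\lambda,\beta)$-connected under $\mu$* if, for every $B\subseteq\{0,1\}^d$,

$$\min\{\mu(A\cap B),\mu(A\setminus B)\}\le\lambda\mathcal D(1_B)+\beta.$$

Here $\mathcal D$ counts all edges, including those outside $A$.

**Lemma 1** (pruning). *A $(\lambda,\beta)$-connected set $A$ has a $(2\lambda,0)$-connected subset $A'$ with $\mu(A\setminus A')\le10\beta$.*

*Proof.* If $\mu(A)\le10\beta$, take $A'=\emptyset$. Otherwise choose an inclusion-maximal $U$ satisfying $2\lambda\mathcal D(1_U)\le\mu(A\cap U)\le2\beta$, and put $A'=A\setminus U$.

Suppose $B$ violates the claim. After complementing it if necessary,

$$2\lambda\mathcal D(1_B)<\mu(A'\cap B)\le\mu(A'\setminus B).$$

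Then $V=U\cup B$ strictly contains $U$, and $2\lambda\mathcal D(1_V)\le a:=\mu(A\cap V)$. Maximality forces $a>2\beta$. Connectedness of $A$ gives $\min\{a,\mu(A)-a\}\le a/2+\beta<a$. Hence $\mu(A)-a\le a/2+\beta$, which rearranges to $\mu(A)-a\le(\mu(A)+2\beta)/3$.

On the other hand, $\mu(A)-a=\mu(A'\setminus B)\ge(\mu(A)-2\beta)/2$. Together these give $\mu(A)\le10\beta$, a contradiction. ∎

**Lemma 2** (resetting). *Let $A$ be $(\lambda,0)$-connected. For every $0\le f\le1$ there is $b\in[0,1]$ with*

$$\int_A|P_Tf-b|\,d\mu\le\lambda\alpha_T(\mu).\tag{4}$$

*Moreover, $A$ is $(2T,\lambda\alpha_T(\mu))$-connected.*

*Proof.* Let $b$ be a median of $P_Tf$ on $A$. Apply connectedness to $B=\{P_Tf>t\}$ and integrate over $t$. The left side becomes that of (4), and the right side becomes $\lambda\mathcal D(P_Tf)$.

For the second claim, stationarity and $1-e^{-x}\le x$ give

$$\|1_B-P_T1_B\|_{L^1(\mu)}=2\langle1_B,(I-P_T)1_B\rangle_\mu\le2T\mathcal D(1_B).$$

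Since $\min\{\mu(A\cap B),\mu(A\setminus B)\}=\min_b\int_A|1_B-b|\,d\mu$, the triangle inequality and (4) finish the proof. ∎

### 3.2 Annealing along a martingale

Let $S^\star$ have a product law $\mu_0$. Let $\mathcal F_1\subseteq\dots\subseteq\mathcal F_N$ be $\sigma$-fields, and let $\mu_j$ be the law of $S^\star$ given $\mathcal F_j$. We call $(\mu_j)$ a *posterior path* if every $\mu_j$ has full support.

**Proposition 1.** *Let $T\ge1$. Suppose a posterior path satisfies $\mathbb E\alpha_T(\mu_j)\le\eta$ and $\mathbb E\zeta(\mu_{j-1},\mu_j)\le\eta$ for all $j\ge1$. Then annealing for time $T$ gives*

$$\mathbb ED_{\rm TV}(\nu_N,\mu_N)\le800N^2Td\,\eta.$$

*Proof.* Abbreviate the two quantities by $\alpha_j$ and $\zeta_j$, and put $\alpha_0=0$. We construct decreasing sets $A_j$, each a function of $\mu_0,\dots,\mu_j$, such that $A_j$ is $(2T,16T\alpha_j)$-connected under $\mu_j$. By the Efron–Stein inequality, $A_0=\{0,1\}^d$ qualifies.

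For all sets $B$, the definition of $\zeta_j$ gives

$$\mu_j(B)\le2\mu_{j-1}(B)+\zeta_j,\qquad \mathcal D_{j-1}(1_B)\le2\mathcal D_j(1_B)+d\zeta_j.$$

The second bound holds because an edge's weight is increasing and homogeneous in its endpoint masses, and is at most either of them. Thus $A_{j-1}$ is $(8T,\beta_j)$-connected under $\mu_j$, where $\beta_j=32T\alpha_{j-1}+5Td\zeta_j$. Lemma 1 gives a $(16T,0)$-connected subset $A_j$, and Lemma 2 closes the induction.

Because $A_{j-1}$ is determined before step $j$, (3) gives $\mathbb E\mu_j(A_{j-1}^c)=\mathbb E\mu_{j-1}(A_{j-1}^c)$. Therefore

$$\mathbb E\mu_j(A_j^c)\le\sum_{i\le j}10\,\mathbb E\beta_i\le370NTd\,\eta.$$

Now start the $j$th Gibbs sampler from $\mu_{j-1}$. Its density relative to $\mu_j$ at time $T$ is $P_Tg$, where $g=\mu_{j-1}/\mu_j$. Applying (4) to $f=\frac12g1_{g\le2}$ gives

$$D_{\rm TV}(\mu_{j-1}P_T,\mu_j)\le\|P_Tg-2b\|_{L^1(\mu_j)}\le\zeta_j+32T\alpha_j+2\mu_j(A_j^c).$$

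Markov kernels contract total variation, so these errors add over $j$. Taking expectations proves the claim. ∎

### 3.3 The two-site condition

Let $J_{ij}(S)=\partial_i\partial_j\log\mu(S)$ for $i\ne j$, and $J_{ii}=0$. For a matrix $M$, write $\|M\|_v=\|(\sqrt{v_iv_j}M_{ij})_{ij}\|$.

**Definition 1.** Fix $\gamma>0$. Coordinate $i$ is *free* at $S$ if $v_i(S)\ge\gamma$. The configuration $S$ is *$\gamma$-stable* if the restriction of $J(S)$ to the free coordinates satisfies

$$\max_{i,j}|J_{ij}|\le1,\qquad \|J\|_v\le c_0,\qquad \|J\circ J\|_v\le c_0,$$

where $c_0$ is a small absolute constant fixed in the next proof.

**Lemma 3.** *If the unstable configurations have $\mu$-mass $u$, then $\alpha_T(\mu)\le Cd^{3/2}\sqrt{e^{-T}+\gamma+u}$.*

*Proof.* For $0\le f\le1$,

$$\Big\|\sum_iQ_if\Big\|_{L^2(\mu)}^2=\mathcal E(f)+\sum_{i\ne j}\mathbb E_\mu[Q_if\,Q_jf].$$

Fix $i\ne j$ and condition on all other coordinates. Let $\nu$ be the resulting law on $\{0,1\}^2$, with marginals $\nu_1,\nu_2$. Its covariance is $\chi=\nu(0,1)\nu(1,0)(e^{J_{ij}}-1)$. Put

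$$\omega=\frac{\prod_{a,b}\nu(a,b)}{\nu_1(0)\nu_1(1)\nu_2(0)\nu_2(1)}.$$

Writing $\bar a=1-a$, at the point $(a,b)$ we have

$$\nu(a,b)\,Q_if\,Q_jf=(-1)^{a+b}\,\omega\,\frac{\nu_1(\bar a)\nu_2(\bar b)}{\nu(\bar a,\bar b)}\,\partial_if\,\partial_jf.$$

Substitute $\nu_1(\bar a)\nu_2(\bar b)=\nu(\bar a,\bar b)-(-1)^{a+b}\chi$ and sum to obtain

$$\mathbb E_\nu[Q_if\,Q_jf]=\omega(\partial_i\partial_jf)^2-\mathbb E_\nu[\Gamma_{ij}\,\partial_if\,\partial_jf],\qquad \Gamma_{ij}(a,b)=\frac{\omega\chi}{\nu(a,b)\nu(\bar a,\bar b)}.$$

First consider conditionings with $|J_{ij}|\le1$. Then $\nu$ is within a factor $e^{O(|J_{ij}|)}$ of a product measure. Each of $\omega$ and $\nu(a,b)\nu(\bar a,\bar b)$ is therefore within such a factor of $v_iv_j$, so

$$\Gamma_{ij}=v_iv_j\big(J_{ij}+O(J_{ij}^2)\big).$$

Drop the nonnegative square and sum over pairs. Free pairs at stable configurations contribute at least $-Cc_0\mathcal E(f)$, which is at least $-\mathcal E(f)/2$ for small $c_0$. All other terms contribute at least $-Cd^2(\gamma+u)$.

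When $|J_{ij}|>1$, use $|Q_if\,Q_jf|\le|1_{i\in S}-p_i|\,|1_{j\in S}-p_j|$. Either $S$ is unstable, or one of the two coordinates is not free. Since $\mathbb E_\mu[|1_{i\in S}-p_i|1_{v_i<\gamma}]\le2\gamma$, these terms contribute at least $-d^2(4\gamma+u)$.

Applying these bounds to $P_tf$, which also lies in $[0,1]$, gives

$$\frac d{dt}\mathcal E(P_tf)=-2\Big\|\sum_iQ_iP_tf\Big\|_{L^2(\mu)}^2\le-\mathcal E(P_tf)+Cd^2(\gamma+u).$$

Integrate, using $\mathcal E(f)\le d$, and apply $\mathcal D^2\le d\,\mathcal E$. ∎

**Theorem 4.** *Let $0<\gamma\le\eta\le1/e$ and $T\ge\log(1/\eta)$. Suppose that for every $j\ge1$ on a posterior path, $\mathbb E\zeta(\mu_{j-1},\mu_j)\le\sqrt\eta$, and $S^\star$ is $\gamma$-stable for $\mu_j$ with probability at least $1-\eta$. Then annealing for time $T$ gives*

$$\mathbb ED_{\rm TV}(\nu_N,\mu_N)\le CN^2Td^{5/2}\sqrt\eta.$$

*Proof.* By (3), the expected unstable mass is at most $\eta$. Combine Lemma 3, Jensen's inequality and Proposition 1. ∎

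## 4 Posterior sampling with general designs

Partition $[d]$ into weak columns $W$ and strong columns $H$, either of which may be empty. Define

$$\Sigma=\sigma^2I+\sum_{i\in W}q_ix_ix_i^\top,\qquad \ell_i=x_i^\top\Sigma^{-1}x_i,\qquad L=\log(e+\max_i\ell_i),\qquad k_H=\sum_{i\in H}q_i.$$

Fix $\delta\in(0,1)$ and $\Lambda\ge C\log(2ndL/\delta)$. Put $\rho=c/\Lambda$ and $k^\star=\lceil20(k_H+\Lambda)\rceil$.

**Assumption 1.** One of the following holds.

- (a) $H=\emptyset$, and $\ell_i\le\ell:=c/\Lambda$ for all $i$.
- (b) $\ell_i\le\ell:=\rho^2/\Lambda$ for $i\in W$, and for every $U\subseteq H$ with $|U|\le3k^\star$,

$$(1-\rho)\,\mathrm{diag}(\ell_i)_{i\in U}\preceq X_U^\top\Sigma^{-1}X_U\preceq(1+\rho)\,\mathrm{diag}(\ell_i)_{i\in U}.$$

**Algorithm 1.**

1. Multiply $X$ and $y$ by $\Sigma^{-1/2}$.
2. Let $m=4(n+\Lambda)$, $h=c/m^2$ and $t_j=(1+h)^{N-j}-1$, where $N$ is minimal subject to $t_1\ge e^{L+\Lambda}$.
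3. Simulate a standard Brownian motion $G_t$ in $\mathbb R^n$. Let $\mu_j$ be the posterior of $S^\star$ given $y+G_{t_j}$, and let $\mu_0$ be its prior.
4. Anneal along $\mu_0,\dots,\mu_N$ for time $\Lambda$. Draw $\theta$ given $y$ and the resulting support.

The $\mu_j$ form a posterior path ending at the target. After division by $\sqrt{1+t_j}$, each level is a *normalized instance*, meaning that its noise covariance $\Xi\succ0$ satisfies

$$\Xi+\sum_{i\in W}q_ix_ix_i^\top=I.$$

Assumption 1 holds at every level with $\Sigma=I$ and $\ell_i=\|x_i\|^2$, because the columns only shrink by a common factor. Formula (2) holds with $\Sigma_S=\Xi+X_SX_S^\top$.

### 4.1 Stability of the true support

**Lemma 4.** *In a normalized instance satisfying Assumption 1, except with probability $C(n+d)e^{-\Lambda}$, we have $\Sigma_{S^\star}\succeq I/2$ and $S^\star$ is $e^{-\Lambda}$-stable.*

*Proof.* Write $S=S^\star$. The exceptional events below have total probability within the stated bound.

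**Interactions.** Let $K=X^\top\Sigma_S^{-1}X$ and $s=X^\top\Sigma_S^{-1}y$. Given $S$, we have $s\sim\mathcal N(0,K)$. Put $e_i=-1$ for $i\in S$ and $e_i=1$ otherwise, and define

$$D_i=1+e_iK_{ii}>0,\qquad a_i=\frac{s_i}{\sqrt{D_i}},\qquad \kappa_{ij}=\frac{K_{ij}}{\sqrt{D_iD_j}}1_{i\ne j}.$$

By the Woodbury formula, toggling the coordinates in $U$ changes the log-likelihood by

$$-\tfrac12\log|\det(\mathrm{diag}(e_U)+K_{UU})|+\tfrac12s_U^\top(\mathrm{diag}(e_U)+K_{UU})^{-1}s_U.$$

For one coordinate this is $\frac12(e_ia_i^2-\log D_i)$. Expanding the formula for two coordinates gives, when $|\kappa_{ij}|\le1/2$,

$$J_{ij}=-\kappa_{ij}a_ia_j+O\big(\kappa_{ij}^2(1+a_i^2+a_j^2)\big).\tag{5}$$

**Free coordinates.** If $i\notin S$, then $a_i$ is conditionally a centered Gaussian of variance at most one. Toggling $i$ leaves $v_i$ unchanged, and also $a_i$, by the Sherman–Morrison formula. A free coordinate has $1-p_i\ge e^{-\Lambda}$, so

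$$\mathbb P(i\text{ free},\ a_i^2>4\Lambda)\le e^\Lambda\,\mathbb P(i\notin S,\ a_i^2>4\Lambda)\le2e^{-\Lambda}.$$

We may thus assume $a_i^2\le4\Lambda$ for all free $i$.

**Weak columns.** Let $B=\Xi+\sum_{i\in S\cap W}x_ix_i^\top$. By Fact 1, we may assume $\|B-I\|\le3\sqrt{\ell\Lambda}$. Then $\Sigma_S\succeq B\succeq I/2$. For $i\in W$ this gives $K_{ii}\le2\ell$, and Gaussian tails give $a_i^2\le C\ell\Lambda$. Toggling $i$ therefore changes the likelihood by a factor of at most two. Hence $v_i\le p_i\le2q_i$, and

$$\sum_{i\in W}v_ix_ix_i^\top\preceq2I.\tag{6}$$

**Strong columns.** This step is needed only in case (b), where $\|B-I\|\le3\rho$. Let $V=S\cap H$. By a Chernoff bound, we may assume $|V|\le k^\star$.

Take $U\subseteq H\setminus S$ with $|U|\le2k^\star$. On $U\cup V$, let $M=I+X^\top B^{-1}X$ and $\Delta=\mathrm{diag}(\sqrt{1+\ell_i})$. Assumption 1 gives $\|\Delta^{-1}M\Delta^{-1}-I\|=O(\rho)$. The Woodbury formula gives $\Sigma_S^{-1}X_V=B^{-1}X_VM_{VV}^{-1}$ and

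$$I-K_{VV}=M_{VV}^{-1},\qquad K_{UV}=M_{UV}M_{VV}^{-1},\qquad I+K_{UU}=M_{UU}-M_{UV}M_{VV}^{-1}M_{VU}.$$

Consequently $D_i=(1+O(\rho))(1+\ell_i)^{e_i}$. With $w_i=\Sigma_S^{-1}x_i/\sqrt{D_i}$, the same identities give

$$\|\kappa_{U\cup V,\,U\cup V}\|=O(\rho),\qquad \|(w_i)_{i\in U\cup V}\|=O(1).\tag{7}$$

Next we show that $\sum_{i\in H}v_i\le2k^\star$. Condition on $S$. For $i\in H\setminus S$, $p_i$ is a function of $s_i$. Its odds are the prior odds times a likelihood ratio of mean one, so $\mathbb Ep_i\le q_i$ by Jensen's inequality. Also,

$$K_{UU}\preceq(1+O(\rho))\,\mathrm{diag}(\ell_i),\qquad K_{ii}=\min_z\big\{\|B^{-1/2}(x_i-X_Vz)\|^2+\|z\|^2\big\}\ge(1-O(\rho))\ell_i.$$

Fact 2 and $\rho\log d\le c$ now yield

$$\mathbb E\prod_{i\in U}p_i\le\prod_{i\in U}q_i^{1/(1+O(\rho))}\le\prod_{i\in U}2(q_i+1/d).$$

So $F=\sum_{U\subseteq H\setminus S,\,|U|=k^\star}\prod_{i\in U}p_i$ has mean at most $(2k_H+2)^{k^\star}/k^\star!\le e^{-\Lambda}$, and we may assume $F<1$. Apply $\binom Z{k^\star}\ge Z-k^\star+1$ to a sum $Z$ of independent Bernoulli$(p_i)$ variables and take expectations. This gives $\sum_{i\in H\setminus S}p_i<k^\star$, and the claim follows.

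For a unit vector $f\in\mathbb R^H$, the vector $(\sqrt{v_i}f_i)_i$ has Euclidean norm at most one and $\ell_1$ norm at most $\sqrt{2k^\star}$. Sorting its entries into blocks of size $k^\star$ writes it as a sum of $k^\star$-sparse vectors whose norms total at most $3$. Thus (7) implies

$$\|\kappa_{HH}\|_v=O(\rho),\qquad \max_{i\in H}\sum_{j\in H}v_j\kappa_{ij}^2=O(\rho^2),\qquad \sum_{i\in H}v_iw_iw_i^\top\preceq CI.\tag{8}$$

**Combining the blocks.** For $i\in H$ and $j\in W$, we have $\kappa_{ij}=\langle w_i,x_j\rangle/\sqrt{D_j}$. By (6)–(8), the sum $\sum_{j\in W}v_j\kappa_{ij}^2$ is $O(\ell)$ for $i\in W$ and $O(1)$ for $i\in H$. Likewise $\sum_{i\in H}v_i\kappa_{ij}^2=O(\ell)$ for $j\in W$. For an entrywise nonnegative block $A$, Schur's test gives

$$\|A\|_v^2\le\Big(\max_i\sum_jv_jA_{ij}\Big)\Big(\max_j\sum_iv_iA_{ij}\Big).$$

We obtain the following bounds on free coordinates, up to absolute constants.

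| Block | $b_1=\max\lvert\kappa_{ij}\rvert$ | $b_2=\lVert\kappa\rVert_v$ | $b_3=\lVert\kappa\circ\kappa\rVert_v$ | $b_4=\max\lvert a_ia_j\rvert$ | $b_5=\max(1+a_i^2+a_j^2)$ |
|---|---|---|---|---|---|
| $WW$ | $\ell$ | $1$ | $\ell$ | $\ell\Lambda$ | $1$ |
| $HW$ | $\sqrt\ell$ | $1$ | $\sqrt\ell$ | $\sqrt\ell\Lambda$ | $\Lambda$ |
| $HH$ | $\rho$ | $\rho$ | $\rho^2$ | $\Lambda$ | $\Lambda$ |

By (5), each block satisfies

$$\max|J_{ij}|\le Cb_1(b_4+b_1b_5),\qquad \|J\|_v\le C(b_2b_4+b_3b_5),\qquad \|J\circ J\|_v\le Cb_3(b_4+b_1b_5)^2.$$

All three bounds tend to zero with the constant $c$ in Assumption 1. ∎

### 4.2 Consecutive posteriors

**Lemma 5.** *In Algorithm 1, $\mathbb E\zeta(\mu_{j-1},\mu_j)\le C\sqrt{(n+d)e^{-\Lambda}}$ for every $j\ge1$.*

*Proof.* By the Gaussian channel capacity bound, the first observation has mutual information at most $de^L/(2t_1)\le de^{-\Lambda}$ with $S^\star$. Pinsker's inequality handles $j=1$.

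For $j\ge2$, normalize level $j$ and call its observation $y$. The preceding observation is $y'=y+\sqrt h\,g$, with $g$ standard Gaussian. Let

$$A=\{S:\Sigma_S\succeq I/2,\ \ y'^\top(\Sigma_S+hI)^{-1}y'\le m\}.$$

By (3), Lemma 4 and a $\chi^2$ tail bound, $A^c$ has expected mass $O((n+d)e^{-\Lambda})$ under both posteriors. Also $\|g\|^2\le m$ except with probability $e^{-\Lambda}$.

On that event, the two log-likelihoods of any $S\in A$ differ by $O(m\sqrt h)\le0.1$. If both posteriors give $A$ mass at least $0.9$, their ratio on $A$ therefore lies in $[1/2,2]$. Markov's inequality completes the proof. ∎

### 4.3 Guarantee for Algorithm 1

**Theorem 5.** *In Model 1 under Assumption 1, Algorithm 1 has error at most $\delta$. It makes $O(d(n+\Lambda)^2\Lambda(\Lambda+L))$ Gibbs updates in expectation, each computable from (2) in polynomial time.*

*Proof.* We have $N=O((n+\Lambda)^2(\Lambda+L))$. Lemmas 4 and 5 verify the hypotheses of Theorem 4 with $\gamma=e^{-\Lambda}$, $\eta=C(n+d)e^{-\Lambda}$ and $T=\Lambda$. The resulting error is $\mathrm{poly}(n,d,L,\Lambda)e^{-\Lambda/2}\le\delta$. Averaging over the auxiliary Brownian motion and drawing $\theta$ cannot increase it. ∎

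**Corollary 1.** *Let $\Lambda=C\log(2nd/\delta)$. Theorem 5 applies in the following cases.*

1. *$q_i=k/d$, $\sigma>0$ is arbitrary, and $x_i^\top(XX^\top)^\dagger x_i\le ck/(d\Lambda)$ for all $i$. This includes any $n\le ck/\Lambda$ rows of a Hadamard or discrete cosine matrix. With probability $1-\delta$, it includes Gaussian designs with $n+\Lambda\le ck/\Lambda$.*
2. *With probability $1-\delta$, when $x_i=\beta_ig_i$ for independent standard Gaussian $g_i$, the pair $(\beta_i,q_i)$ is constant on $W$, $0<\beta_i\le\sigma e^d$, and*

$$C(k_H+\Lambda)\Lambda^3\le n\le\frac c{\Lambda^3}\sum_{i\in W}q_i.$$

*In the second case, the upper bound is dropped if $W=\emptyset$.*

*Proof.* In the first case, $\ell_i\le(d/k)x_i^\top(XX^\top)^\dagger x_i$. The listed matrices have leverage scores $O(n/d)$, or $O((n+\Lambda)/d)$ by Fact 3.

In the second case, Fact 3 shows that $\Sigma$ is within a factor $1\pm\rho/10$ of a multiple of $I$, and that $\ell_i=O(n/\sum_{j\in W}q_j)$ on $W$. Fact 3 and a union bound over subsets of $H$ give the rest of Assumption 1(b). ∎

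## 5 The threshold for Gaussian designs

In this section $q_i=k/d$, and $X$ has i.i.d. $\mathcal N(0,1/n)$ entries. Errors are also averaged over $X$.

### 5.1 Sampling below the threshold

Rescale $X,y,\sigma$ so that the columns are standard Gaussian, and fix $\epsilon\in(0,1/2)$. The prior can be generated as follows.

Draw $m\sim\mathrm{Bin}(d,k/d)$ independent *marks* $(a,\tau)$. Each has $\tau=0$ with probability $\epsilon/4$ and $\tau=\epsilon$ otherwise, and $a\sim\mathcal N(0,1-\tau)$. List the marks in three consecutive groups:

1. those with $|a|>2$;
2. those with $|a|\le2$ and $\tau=\epsilon$;
3. those with $|a|\le2$ and $\tau=0$.

Call this list $\omega$. Draw independent values $b_j\sim\mathcal N(a_j,\tau_j)$ and place them at uniformly random distinct positions $i_1,\dots,i_m$. The resulting vector has law $\pi$.

Put $z_j=x_{i_j}$. Given $\omega,z_{\le j},b_{>j}$, the vector $y$ has law

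$$\mathcal N\Big(\sum_{l\le j}a_lz_l,\ \ (\sigma^2+\|b_{>j}\|^2)I+\sum_{l\le j}\tau_lz_lz_l^\top\Big).$$

Its density $f_j(y;z_{\le j})$ given only $\omega,z_{\le j}$ is thus a one-dimensional integral against a shifted, scaled noncentral $\chi^2$ law. As in [KSTZ25], we treat one-dimensional integration as a basic operation. Define

$$w_j(x)=f_j(y;z_{<j},x)/f_{j-1}(y;z_{<j}),$$

which has mean one for standard Gaussian $x$.

**Algorithm 2** (with cutoff $R$).

1. Draw $\omega$ from its conditional law given $y$ alone.
2. For $j=1,\dots,m$, choose an unused index $i_j$ with probability proportional to $\min\{w_j(x_i),R\}$.
3. Draw $b$ from its Gaussian conditional law given $\omega,z_{\le m},y$, and place it at $i_1,\dots,i_m$.

**Lemma 6.** *Suppose $n\le(1-\epsilon)k$ and $k\ge C\epsilon^{-2}\log(k/\delta)$. With $R=e^{C/\epsilon^3}(k/\delta)^C$, the true variables satisfy $m\le2k$ and $w_j(z_j)\le R$ for all $j$, except with probability $O(\delta)$.*

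*Proof.* Let

$$C_j=(\sigma^2+\|b_{>j}\|^2)I+\sum_{l<j}\tau_lz_lz_l^\top,\qquad r_j=nb_j^2/\lambda_{\min}(C_j).$$

By Chernoff bounds and Fact 3, the following hold except with probability $O(\delta/k)$.

- We have $m\le2k$, and every $j$ has $b_j^2\le C\log(k/\delta)$ and $(b_j-a_j)^2\le C\epsilon\log(k/\delta)$.
- The squared values sum to at least $ck$ over groups 2 and 3, and to at least $c\epsilon k$ over group 3.
- At least $(1-\epsilon/2)k$ marks have $\tau=\epsilon$, and $\sum_l\tau_lz_lz_l^\top\succeq c\epsilon^3kI$.

Thus $\lambda_{\min}(C_j)$ is at least $ck$, $c\epsilon k$ and $c\epsilon^3k$ in the three groups, respectively. The corresponding bounds on $b_j^2$ are $C\log(k/\delta)$, $8+C\epsilon\log(k/\delta)$ and $4$. In all cases,

$$r_j\le r:=C\epsilon^{-3}+C\log(k/\delta).$$

Fix $\omega$ and $j\le m$. Let $P$ be the law of $(z_{\le j},b_{\ge j},y)$, and let $P'$ be its law after $z_j$ is replaced by an independent copy, with $y$ unchanged. Put $\widehat w=dP/dP'$. Given $z_{<j},b_{\ge j}$, the vector $y$ is a constant plus $b_jz_j+\mathcal N(0,C_j)$. A Gaussian integral gives

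$$\mathbb E_P[\widehat w\mid z_{<j},b_{\ge j}]=\det(I+b_j^2C_j^{-1})\le e^{r_j}.$$

The density ratio after forgetting $b_{\ge j}$ is $w_j(z_j)$. So the event $E=\{w_j(z_j)>R\}$ satisfies $P'(E)\le P(E)/R$, and

$$P(E)\le P(\widehat w>R/2)+\tfrac R2P'(E)\le P(r_j>r)+2e^r/R+\tfrac12P(E).$$

Take $R\ge ke^r/\delta$, average over $\omega$, and sum over $j\le2k$. ∎

**Theorem 6.** *Let $\epsilon,\delta\in(0,1/2)$, and suppose*

$$n\le(1-\epsilon)k,\qquad k\ge C\epsilon^{-2}\log(k/\delta),\qquad d\ge e^{C/\epsilon^3}(k/\delta)^C.$$

*For every $\sigma>0$, Algorithm 2 can be implemented with error at most $\delta$, using $\mathrm{poly}(d)$ operations and one-dimensional integrals.*

*Proof.* Let $P$ be the true law of $(X,y,\omega,i_1,\dots,i_m)$. Under $Q$, draw $X$ and $y$ independently from their marginals and run steps 1 and 2. Let $Z_j$ be the average of $\min\{w_j(x_i),R\}$ over the columns unused at step $j$. The ratios $w_j(z_j)$ telescope, so on the event of Lemma 6,

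$$\frac{dP}{dQ}=\prod_{j\le m}Z_j.$$

Under $P$, the $d-m$ inactive columns are standard Gaussian and independent of the functions $w_j$. Each truncated weight on such a column has mean at most one and variance at most $R$. The active columns contribute at most $mR/(d-m)$ to $Z_j$. Since $1-1/\prod_jZ_j\le\sum_j(Z_j-1)$,

$$D_{\rm TV}(P,Q)=\mathbb E_P(1-dQ/dP)_+\le O(\delta)+2k\big(\sqrt{2R/d}+4kR/d\big)=O(\delta).$$

The conditional laws given $(X,y)$ differ in $P$-expectation by at most twice this amount. Step 3 is exact.

It remains to implement step 1. Let $\phi_t$ be the density of $\mathcal N(0,tI)$, and let $\bar\phi(y)=\max_t\phi_t(y)=(2\pi e\|y\|^2/n)^{-n/2}$. Draw $(\omega,b)$ from the prior and accept with probability $\phi_{\sigma^2+\|b\|^2}(y)/\bar\phi(y)$. This takes $\bar\phi(y)/p(y)$ trials on average, where $p$ is the density of $y$.

Except with probability $O(\delta)$, $y$ lies in a fixed spherical shell whose radii have ratio $\mathrm{poly}(1/\delta)$. In polar coordinates, $\bar\phi$ integrates to $O(\sqrt n\log(1/\delta))$ over this shell. By Markov's inequality, stopping after $\mathrm{poly}(n/\delta)$ trials adds $O(\delta)$ error. Rescaling $\delta$ finishes the proof. ∎

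### 5.2 A barrier above the threshold

Return to the original scaling. Write $\theta^\star=\theta^{\rm s}+\theta^{\rm b}$, where $\theta^{\rm s}$ contains the entries of magnitude at most one. Condition the prior on $|S^\star|\le2k$ and $\|\theta^{\rm s}\|^2\ge k/10$, an event of probability $1-o(1)$ as $k\to\infty$.

Let $P$ be the resulting law of $(X,y)$. Let $Q$ be the law of $(X,\,X\theta^{\rm b}+X'\theta^{\rm s}+\xi)$, where $X'$ is an independent copy of $X$.

**Theorem 7.** *Fix $\epsilon\in(0,1)$. Let $k\to\infty$ with $d\ge k^3$, $\sigma=d^{-6/\epsilon}$ and $(1+\epsilon)k\le n\le\frac1{100}k\log d$.*

1. *A polynomial-time sampler with error $o(1)$ yields a polynomial-time test between $P$ and $Q$ with error $o(1)$.*
2. *Uniformly over polynomials $f(X,y)$ of degree at most $2n$, we have $|\mathbb E_Pf-\mathbb E_Qf|\le o(1)\sqrt{\mathrm{Var}_Qf}$.*

*Proof.* For the first claim, accept if the sampler's output $\theta$ has at most $m=\lfloor(1+\epsilon/2)k\rfloor$ nonzero entries and $\|y-X\theta\|\le2\sigma\sqrt n$. The true signal passes with probability $1-o(1)$. A posterior sample has the same joint law with the data, so the test accepts under $P$ with probability $1-o(1)$.

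Under $Q$, given $X$ and $\theta^\star$, the vector $y$ is an isotropic Gaussian with variance at least $k/(10n)$. It lies within $2\sigma\sqrt n$ of the span of $m$ fixed columns with probability at most $(\sigma n)^{n-m}$, for large $k$. By a union bound, an acceptable $\theta$ exists with probability at most $d^{2k}(\sigma d)^{\epsilon k/2}=o(1)$.

For the second claim, condition on $\theta^{\rm b}$ and $\|\theta^{\rm s}\|$. Subtract $X\theta^{\rm b}$ from $y$ and standardize all entries. These operations preserve degree and make $Q$ standard Gaussian. Under $P$, given $\theta^{\rm s}$, each row of the design has covariance

$$u=\theta^{\rm s}\big/\sqrt{\|\theta^{\rm s}\|^2+n\sigma^2}$$

with its response. By Mehler's formula, the likelihood ratio of one row has only components of even degree. The degree-$2j$ components for $u$ and $u'$ have inner product $\langle u,u'\rangle^j$.

Let $u,u'$ be conditionally independent copies. The nonconstant part of the full likelihood ratio, projected to degree at most $2n$, then has squared norm

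$$\sum_{j=1}^n\binom{n+j-1}{j}\mathbb E\langle u,u'\rangle^j\le\mathbb Ee^{2n|\langle u,u'\rangle|}-1.$$

If the two supports share $O$ positions, then $|\langle u,u'\rangle|\le10O/k$. Given their sizes, they are uniform subsets of at most $2k$ out of at least $d/2$ positions. Hence $\mathbb Ez^O\le\exp(8k^2z/d)$ for $z\ge1$. With $z=e^{20n/k}\le d^{1/5}$, the squared norm is $o(1)$, uniformly in the conditioning. Apply Cauchy–Schwarz to $f-\mathbb E_Qf$ and average over the conditioning. ∎
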